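# Goodness-of-Fit Tests with Exponentially Many Projections for Ultra-High Dimensional Sparse Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many projections a kernel goodness-of-fit test can combine in an ultra-high dimensional sparse regression. Tan, Liu, Peng and Zhu proved that the statistics along a fixed number $d$ of projections are asymptotically independent and standard normal. We let $d$ diverge, with the parameter estimated from the same sample. Let $h$ be the bandwidth, $s$ the sparsity and $p$ the dimension. For well-separated projections and $h$ not too small, saddlepoint transforms of the statistics have asymptotically the $N(0,I_d)$ distribution function whenever $(s\log p)^2h(1+\log d)\to0$. This condition is sharp for the Lasso. Even with a known parameter, independence can fail as soon as $h\log d$ does not vanish. Within this range, the minimum of the usual normal $p$-values keeps its level if and only if $h\log^3d\to0$. For Fisher's combination the threshold is $dh\to0$. For fixed $d$, the admissible sparsity rises from order $n^{1/6}$ to order $n^{1/2}$, up to logarithms. We also obtain an asymptotically distribution-free test that scans all sparse directions without data splitting.

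## 1 Introduction

Conclusions drawn from a sparse regression fit depend on the fitted mean function being adequate. Let
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,$$
where the dimension $p$ of $X$ may be far larger than the sample size $n$. We wish to test whether $m(x)=\mu(\beta_0^\top x)$ for a known function $\mu$ and a vector $\beta_0$ with $s$ nonzero entries.

For fixed $p$, local smoothing tests go back to Härdle and Mammen (1993) and Zheng (1996). Lavergne and Patilea (2008) reduced their dependence on the dimension by smoothing along one-dimensional projections. For $p>n$, Shah and Bühlmann (2018) and Janková et al. (2020) developed residual prediction tests. Recent proposals use martingale-transformed projected processes (Tan, Tang and Zhu, 2026), cross-fitted orthogonal kernels (Escanciano, 2026) and split-sample residual projections (Liu, Yang and Xu, 2026).

Our starting point is the two-step test of Tan, Liu, Peng and Zhu (2024), hereafter TLPZ. It computes Zheng's statistic along $d$ projections and combines the $p$-values by their minimum or by Fisher's method. Their Theorems 3.1 and 3.2 give the null limit $N(0,I_d)$ when $d$ is fixed and
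$$sh^{1/2}\log p\to0,\qquad s^4\log^3p=o(nh),\qquad \log^5p=o(n).\tag{1.1}$$
A few prespecified projections can miss the relevant covariates entirely. TLPZ therefore learn the projections from half of the data, and they ask whether splitting can be avoided. One could instead try all sparse directions, but then $d\ge p$ and their theorem does not apply.

This paper extends that theorem to diverging $d$ and identifies where it stops. Write $L=1+\log d$. For well-separated projections and $h\ge n^{-1/4}$, our conditions are as follows.

| Combination | Number of projections | Estimated parameter |
|---|---|---|
| Fisher's method | $hd\to0$ | $(s\log p)^2hd\to0$ |
| Minimum of normal $p$-values | $hL^3\to0$ | $(s\log p)^2hL\to0$ |
| Minimum of saddlepoint $p$-values | $hL\to0$ | $(s\log p)^2hL\to0$ |

We prove that every condition in the middle column is sharp, and so is the last column for the two minimum tests. Smaller bandwidths are covered under one additional condition.

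Several general results on maxima of quadratic forms are related to ours. Koike (2019) and Imai and Koike (2025) give Gaussian approximations. Cai and Hu (2026) give a Gaussian chaos approximation and study its transition to a Gaussian one. For Gaussian errors and a known parameter, the Stein kernel bound of Fang and Koike (2021) leads to the sufficiency of $hL^3\to0$ up to logarithmic factors. To our knowledge, these works establish neither independence beyond the Gaussian range nor the effect of a high dimensional estimator.

Section 2 defines the statistics. Section 3 contains the null limits, their sharpness and the power analysis. Section 4 gives the test without data splitting, and Section 5 concludes. The appended Supplementary Material contains all proofs.

## 2 Projection-based test statistics

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$, whose law may depend on $n$. The null hypothesis is
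$$H_0:\ E(Y\mid X)=\mu(\beta_0^\top X)\quad\text{a.s. for some }\beta_0.$$
Let $\hat\beta$ be an estimator computed from this sample, with residuals $e_i=Y_i-\mu(\hat\beta^\top X_i)$. For nonrandom unit vectors $\alpha_1,\dots,\alpha_d$, put $K_{l,ij}=K(\alpha_l^\top(X_i-X_j)/h)$ for $i\ne j$, and $K_{l,ii}=0$. The statistic of TLPZ is
$$\hat T_l=\frac{\sum_{i,j}e_ie_jK_{l,ij}}{\big(2\sum_{i,j}e_i^2e_j^2K_{l,ij}^2\big)^{1/2}}.$$

Its skewness is of order $h^{1/2}$, which matters far in the tail. We remove this effect by the signed root of the saddlepoint method (Daniels, 1954; see Kuonen, 1999, for quadratic forms). For a symmetric matrix $B$ with zero trace, let $\Lambda_B(t)=-\frac12\log\det(I-2tB)$ if $I-2tB$ is positive definite, and $\Lambda_B(t)=\infty$ otherwise. Define
$$r_B(x)=\operatorname{sgn}(x)\Big[2\sup_t\{tx-\Lambda_B(t)\}\Big]^{1/2}.$$
This function is nondecreasing, and $r_{aB}(ax)=r_B(x)$ for $a>0$. The transformed statistic is
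$$\hat W_l=r_B\Big(\sum_{i,j}B_{ij}\Big),\qquad B=(e_ie_jK_{l,ij})_{i,j}.$$
Both statistics are set to zero if $B=0$. Computing $\hat W_l$ takes one eigenvalue decomposition and a univariate concave maximization.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. The combined statistics are
$$\hat T_{\min}=\min_l\bar\Phi(\hat T_l),\qquad \hat W_{\min}=\min_l\bar\Phi(\hat W_l),\qquad \hat T_{\rm Fisher}=-2\sum_l\log\bar\Phi(\hat T_l).$$
At level $\tau\in(0,1/2)$, the minimum tests reject below $1-(1-\tau)^{1/d}$. Equivalently, they reject when the largest statistic exceeds $z_n$, where $\Phi(z_n)^d=1-\tau$.

## 3 Main results

### 3.1 Limiting null distribution

Throughout, $s\ge1$, $p\ge3$, $L=1+\log d$ and $L_n=L+\log n$. Positive constants $c,C$ do not depend on $n$. We use the following conditions.

(A1) $\|\hat\beta-\beta_0\|_2=O_p(\sqrt{s\log p/n})$ and $\|\hat\beta-\beta_0\|_1=O_p(s\sqrt{\log p/n})$.

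(A2) The derivatives $\mu'$ and $\mu''$ are bounded, $E\exp\{(\theta^\top X)^2/C\}\le2$ for all unit vectors $\theta$, and $E\{\exp(\varepsilon^2/C)\mid X\}\le2$.

(A3) The kernel $K$ is nonnegative, continuous, symmetric and supported on $[-1,1]$, with $K(0)>0$. Each $\alpha_l^\top X$ has a density bounded by $C$, and $E(\varepsilon_1^2\varepsilon_2^2K_{l,12}^2)\ge ch$.

(A4) $h\to0$ and $L^2L_n=o(nh)$.

Condition (A1) is that of TLPZ, and the last part of (A3) corresponds to their variance condition. The other regularity conditions are not nested with theirs. We require bounded derivatives of $\mu$, a conditional tail bound and a nonnegative compactly supported kernel. We do not need their third derivative or their Lipschitz conditions. Linear, logistic and probit models and the Epanechnikov kernel are covered.

The separation of the projections is measured by
$$\rho=h+\frac1h\max_{l\ne m}\sup_{u,v}P\big(|\alpha_l^\top X-u|\le h,\ |\alpha_m^\top X-v|\le h\big),$$
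with $\rho=h$ if $d=1$. If the pairs $(\alpha_l^\top X,\alpha_m^\top X)$ have uniformly bounded densities, then $\rho\asymp h$, and we call the projections well separated.

**Theorem 3.1.** *Suppose that $H_0$ and (A1)–(A4) hold, and that*
$$\rho L\to0,\qquad (s\log p)^2hL\to0.\tag{3.1}$$

*(1) We have*
$$\sup_{y\in\mathbb R^d}\Big|P(\hat W_l\le y_l\text{ for all }l)-\prod_{l=1}^d\Phi(y_l)\Big|\to0.$$

*(2) If also $hL^3\to0$, the same holds with $\hat T_l$ in place of $\hat W_l$.*

*When $\hat\beta=\beta_0$, the second condition in (3.1) is not needed.*

**Corollary 3.1.** *Let $d$ be fixed, and assume $H_0$, (A1)–(A3) and $\rho\to0$. If $sh^{1/2}\log p\to0$ and $\log n=o(nh)$, then $(\hat T_1,\dots,\hat T_d)\to N(0,I_d)$ in distribution.*

**Remark 1.** The first two conditions in (1.1) force $s^6\log^5p=o(n)$. Corollary 3.1 admits a bandwidth whenever $s^2\log^2p\,\log n=o(n)$.

**Remark 2.** If $h\ge n^{-1/4}$, then (A4) follows from (3.1). For example, TLPZ use $h=n^{-2/9}$. With this bandwidth, well-separated projections and $s\log p$ bounded by a power of $\log n$, part (2) allows $\log d=o(n^{2/27})$. Part (1) allows $\log d$ up to $n^{2/9}$, apart from logarithms.

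### 3.2 Combined projection-based tests

By Theorem 3.1, the test $\hat W_{\min}$ has asymptotic level exactly $\tau$ under (3.1). So does $\hat T_{\min}$ if also $hL^3\to0$. Fisher's method accumulates small errors over all projections, and $d$ takes the place of $L$.

**Theorem 3.2.** *Suppose that $H_0$ and (A1)–(A3) hold and that $d^2\log n=o(nh)$. If $\rho d\to0$ and $(s\log p)^2hd\to0$, then*
$$\sup_y\big|P(\hat T_{\rm Fisher}\le y)-P(\chi^2_{2d}\le y)\big|\to0.\tag{3.2}$$

The next theorem shows that these restrictions are properties of the tests themselves.

**Theorem 3.3.** *Suppose that $H_0$ and (A2)–(A4) hold. In parts (2)–(4), let $\varepsilon\sim N(0,1)$ be independent of $X$.*

*(1) Assume (A1) and (3.1). If $hL^3\ge\gamma>0$ for large $n$, then, with $c$ free of $\gamma$,*
$$\liminf P(\hat T_{\min}\text{ rejects})\ge1-(1-\tau)^{\exp(c\sqrt\gamma)}>\tau.$$

*(2) Let $\hat\beta=\beta_0$ and $X\sim N(0,I_p)$, and let the projections be orthonormal. If $\liminf hL>0$, then*
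$$\liminf_{n}\ \inf_{F_1,\dots,F_d}\ \sup_y\Big|P(\hat W_l\le y_l\text{ for all }l)-\prod_lF_l(y_l)\Big|>0,$$
*where the infimum is over all univariate distribution functions.*

*(3) Let $\hat\beta=\beta_0$ and $d^2\log n=o(nh)$. If $\liminf hd>0$, then (3.2) fails.*

*(4) Let $\mu(t)=t$ and $X\sim N(0,I_p)$. Let $\beta_0$ have $s\to\infty$ entries equal to $s^{-1/2}$ and all others zero. Let $\hat\beta$ minimize*
$$\frac1{2n}\sum_i(Y_i-\beta^\top X_i)^2+2\sqrt{\frac{\log p}{n}}\,\|\beta\|_1.$$
*Suppose that $\min_l|\alpha_l^\top\beta_0|\ge c$, $\rho L\to0$ and $(s\log p)^2hL\to\gamma\in(0,\infty)$. Then (A1) holds, but the rejection probability of each minimum test has lower limit greater than $\tau$.*

Part (1) applies to every model and design covered by Theorem 3.1. It also shows that the level of $\hat T_{\min}$ tends to one if $hL^3\to\infty$. Part (2) shows that the obstacle at $L\asymp1/h$ is dependence, so changing the marginal reference distributions cannot remove it. Part (4) includes $d=1$, so the condition $sh^{1/2}\log p\to0$ in Corollary 3.1 cannot be weakened. This agrees with the report of TLPZ that their tests lose their level with Lasso residuals.

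### 3.3 Power analysis

Consider the alternatives
$$H_{1n}:\ Y=\mu(\beta_0^\top X)+a_nR(X)+\varepsilon,\qquad 0<a_n\le1,\quad ER(X)^4\le C.$$
Here $\beta_0$ is the value that $\hat\beta$ estimates under misspecification, and $R$ may depend on $n$.

**Theorem 3.4.** *Suppose that $H_{1n}$, (A1)–(A4) and (3.1) hold, and that $E\{R(X_1)R(X_2)K_{l,12}\}\ge ch$ for at least one $l$. If $nh^{1/2}a_n^2/L^{1/2}\to\infty$, then both minimum tests reject with probability tending to one.*

Thus searching over $d$ projections costs at most a factor $L^{1/4}$ relative to the rate $n^{-1/2}h^{-1/4}$ for one well-chosen projection.

## 4 Test statistics for practical use

Choose an integer $q\ge1$. Among unit vectors with at most $q$ nonzero entries, take a maximal family satisfying $\|\alpha_l\pm\alpha_m\|_2\ge1/\log p$ for $l\ne m$ and both signs. Use the kernel $K(u)=(1-|u|)_+$, and compute $\hat\beta$ and $\hat W_{\min}$ from the full sample.

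**Corollary 4.1.** *Let $p\ge n$. Assume (A1)–(A3), and suppose that $(\theta_1^\top X,\theta_2^\top X)$ has a density bounded by $C$ for every orthonormal pair $\theta_1,\theta_2$. Let $qs^2h\log^3p\to0$ and $q^3\log^3p=o(nh)$.*

*(1) Under $H_0$, the rejection probability of $\hat W_{\min}$ tends to $\tau$.*

*(2) Under $H_{1n}$ with $a_n=1$, it tends to one if $R(X)$ is a nonzero function of at most $q$ coordinates, provided that this function and the law of these coordinates do not change with $n$.*

The positions of the relevant coordinates are arbitrary and unknown. The test needs neither data splitting nor resampling. It uses at most $(3p\log p)^q$ projections, so it is computationally feasible only for small $q$.

## 5 Conclusion

Projection-based statistics remain asymptotically independent well after their normal approximation has failed. The saddlepoint transformation makes this larger range usable. The limits on the number of projections are sharp for all three combinations, and the limit on sparsity is sharp for the two minimum tests. We do not claim that (A4), or the sparsity condition for Fisher's method, is necessary. Finite sample performance has not been studied here.

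## Supplementary Material

We combine Lindeberg's method (Chatterjee, 2006) with a smooth substitute for the maximum, in the spirit of Chernozhukov, Chetverikov and Kato (2013). Randomized replacement was used by Deng and Zhang (2020), and the Gaussian comparison follows the idea of Berman (1964).

Put $k=s\log p$ and $\bar\rho=\rho+L_n/(nh)$. Under (A4), $\rho L\to0$ implies $\bar\rho L\to0$. All statements are for large $n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\xi$ has independent, centered, uniformly sub-Gaussian coordinates, then with probability at least $1-2e^{-y}$,
$$|\xi^\top A\xi-E\xi^\top A\xi|\le C(\|A\|_F\sqrt y+\|A\|y).$$

Let $\sigma_i^2=E(\varepsilon_i^2\mid X_i)$, $D=\operatorname{diag}(\sigma_i)$ and $\nu_l^2=2\sum_{i,j}\sigma_i^2\sigma_j^2K_{l,ij}^2$. Define
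$$A_l=(K_{l,ij})/\nu_l,\qquad B_l=DA_lD,\qquad Q_l(\xi)=\xi^\top A_l\xi.$$
Then $2\operatorname{tr}B_l^2=1$. From now on $\varepsilon$ and $e$ denote the vectors of errors and residuals. Write $Q_l=Q_l(\varepsilon)$, $\Lambda_l=\Lambda_{B_l}$ and $r_l=r_{B_l}$.

### S1 The design and the estimated quantities

**Lemma S1.** *Under (A2)–(A4), there is an event $\mathcal G$, determined by the covariates, with $P(\mathcal G)\to1$, on which the following hold for all $i,j$ and $l\ne m$. Each row of $A_l$ has at most $Cnh$ nonzero entries, and*
$$0\le A_{l,ij}\le\frac C{n\sqrt h},\qquad (A_lA_m)_{ij}\le\frac{C\bar\rho}n,\qquad \mathbf 1^\top A_l\mathbf 1\ge cn\sqrt h,\qquad \operatorname{tr}B_l^3\ge c\sqrt h.$$

*Proof.* Given $X_i$ and $X_j$, count the other indices $a$ with $K_{l,ia}>0$, and those with $K_{l,ia}K_{m,aj}>0$. These counts are binomial, with means at most $Cnh$ and $nh\rho$. Since $L_n\le\min(nh,nh\bar\rho)$, Chernoff's inequality and a union bound show that, with probability tending to one, they are all at most $Cnh$ and $Cnh\bar\rho$, respectively.

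Next, $\nu_l^2/\{2n(n-1)\}$ is a $U$-statistic with kernel in $[0,C]$ and mean at least $ch$. It is an average of means of $\lfloor n/2\rfloor$ independent terms, so Chernoff's bound applies to it (Hoeffding, 1963, Section 5). It falls below half its mean with probability at most $e^{-cnh}$. Thus $\nu_l^2\asymp n^2h$ for all $l$, with probability tending to one. Since $\sum K_{l,ij}\ge c\nu_l^2$, all claims but the last follow.

Choose $c_K>0$ such that $K\ge c$ on $[-c_K,c_K]$, and divide the line into cells of length $c_Kh$. Let $M_a$ be the sum of the $\sigma_i^2$ with $\alpha_l^\top X_i$ in cell $a$. Then $\sum M_a\le Cn$ and $\sum M_a^2\ge c\nu_l^2$. By the Cauchy–Schwarz inequality, $\sum M_a^3\ge cnh\sum M_a^2$. Keeping only triples of distinct indices within a cell gives
$$\operatorname{tr}B_l^3\ge c\nu_l^{-3}\sum_a(M_a^3-CM_a^2)\ge c\sqrt h.\qquad\square$$

On $\mathcal G$, the row sums and operator norms of $A_l$ and $B_l$ are at most $C\sqrt h$, and $\sum_jA_{l,ij}^2\le C/n$. For $|t|\le ch^{-1/2}$ we therefore have
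$$\Lambda_l(t)=\sum_{j\ge2}\frac{2^{j-1}}jt^j\operatorname{tr}B_l^j,\qquad \Lambda_l''(t)=1+O(|t|\sqrt h)\in[\tfrac12,2].\tag{S.1}$$
If $x=\Lambda_l'(t)$, then $r_l(x)^2/2=tx-\Lambda_l(t)=\int_0^tu\Lambda_l''(u)\,du$ and $r_l'(x)=t/r_l(x)$. Hence, for $|x|\le ch^{-1/2}$,
$$r_l(x)=x+O(x^2\sqrt h),\qquad \tfrac12\le r_l'(x)\le2.\tag{S.2}$$
All traces in (S.1) are nonnegative, so $\Lambda_l(t)\ge t^2/2+c\sqrt h\,t^3$ for $t\ge0$ in this range. It follows that
$$r_l(x)\le x-c\sqrt h\,x^2,\qquad 0\le x\le ch^{-1/2}.\tag{S.3}$$

To describe the effect of estimation, we use variables of the form
$$Z_l=\frac{\max_m|v_{lm}^\top\varepsilon|}{\sqrt{\log p}},\qquad \|v_{lm}\|_2\le1,\quad \|v_{lm}\|_\infty\le(\log p)^{-1/2}.\tag{S.4}$$
Here $m$ takes at most $2p$ values, and the $v_{lm}$ depend only on the covariates. The sub-Gaussian maximal inequality gives $EZ_l^2\le C$.

Put $D_e=\operatorname{diag}(e_i)$ and $\hat B_l=D_eA_lD_e$. Then
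$$\hat T_l=\frac{e^\top A_le}{(2\operatorname{tr}\hat B_l^2)^{1/2}},\qquad \hat W_l=r_{\hat B_l}(e^\top A_le).$$

**Lemma S2.** *Assume $H_0$, (A1)–(A4) and $k^2hL=O(1)$. Let $\eta=\sqrt{L_n/(nh)}+\sqrt{k/n}$. Then $\eta L\to0$. There are variables (S.4) such that, uniformly in $l$ and $|x|\le ch^{-1/2}$,*
$$|e^\top A_le-Q_l|\le O_p(k\sqrt h)(1+Z_l),\tag{S.5}$$
$$\|\hat B_l\|=O_p(\sqrt h),\qquad 2\operatorname{tr}\hat B_l^2=1+O_p(\eta),\qquad |r_{\hat B_l}(x)-r_l(x)|\le O_p(\eta)|x|.\tag{S.6}$$
*If $\hat\beta=\beta_0$, the lemma holds with $k$ replaced by zero.*

*Proof.* By (A4), $L^2k/n=O(L^{3/2}h^{-1/2}/n)\to0$, so $\eta L\to0$. Also $k^2\log n=o(n)$, and hence $s^2\log p\log(np)=o(n)$.

Let $\mathbf X$ be the design matrix, $\Delta=\hat\beta-\beta_0$ and $\delta=\varepsilon-e$. With probability tending to one, all entries of $\mathbf X$ are $O(\sqrt{\log(np)})$, and all entries of $\mathbf X^\top\mathbf X/n-EXX^\top$ are $O(\sqrt{\log(np)/n})$. Therefore
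$$\|\mathbf X\Delta\|_2^2\le Cn\|\Delta\|_2^2+C\sqrt{n\log(np)}\,\|\Delta\|_1^2=O_p(k),\qquad \|\mathbf X\Delta\|_\infty=o_p(1).$$
The same orders hold for $\delta$.

Let $\dot\mu_m$ be the vector with entries $\mu'(\beta_0^\top X_i)X_i^{(m)}$. Taylor's theorem gives $\delta=\sum_m\Delta^{(m)}\dot\mu_m+\delta'$ with $\|\delta'\|_1=O_p(k)$. On the above event intersected with $\mathcal G$, the vectors $v_{lm}=A_l\dot\mu_m/(C\sqrt{nh})$ satisfy (S.4). Set them to zero elsewhere. Also $\max_l\|A_l\varepsilon\|_\infty=O_p(\sqrt{L_n/n})=O_p(\sqrt h)$. Now (S.5) follows from
$$|e^\top A_le-Q_l|\le\|A_l\|\|\delta\|_2^2+2\|\delta'\|_1\|A_l\varepsilon\|_\infty+C\|\Delta\|_1\sqrt{nh\log p}\,Z_l.$$

For (S.6), drop the index $l$. By Bernstein's inequality and $\|\delta\|_\infty=o_p(1)$, the following hold for all $l$ with probability tending to one:

- The row sums of $AD_e^2$ are at most $C\sqrt h$, so $\|\hat B\|\le C\sqrt h$.
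- $\sum_ie_i^2\le Cn$.
- The entries of $A\operatorname{diag}(\varepsilon_i^2-\sigma_i^2)A$ are at most $Cn^{-1}\sqrt{L_n/(nh)}$ in absolute value.

For $j\ge2$, telescoping writes $\operatorname{tr}\hat B^j-\operatorname{tr}B^j$ as a sum of $j$ terms $\operatorname{tr}\{A(D_e^2-D^2)A\Theta\}$. Here $\Theta=\Theta_1A\Theta_2\cdots A\Theta_{j-1}$, and each $\Theta_a$ is $D^2$ or $D_e^2$. The entries of $\Theta$ are nonnegative and sum to at most $Cn(C\sqrt h)^{j-2}$. The diagonal entries of $A\Theta A$ are at most $Cn^{-1}(C\sqrt h)^{j-2}$.

Split $e_i^2-\sigma_i^2=(\varepsilon_i^2-\sigma_i^2)+(e_i^2-\varepsilon_i^2)$, and note that $n^{-1}\sum|e_i^2-\varepsilon_i^2|=O_p(\sqrt{k/n})$. We obtain, uniformly in $j$ and $l$,
$$|\operatorname{tr}\hat B^j-\operatorname{tr}B^j|\le O_p(\eta)\,j(C\sqrt h)^{j-2}.$$
The case $j=2$ is the second claim in (S.6). Summing the series gives $|\Lambda_{\hat B}(t)-\Lambda_B(t)|\le O_p(\eta)t^2$ for $|t|\le ch^{-1/2}$. Both functions are then at least $t^2/8$ in this range. By concavity, the suprema defining $r_{\hat B}(x)$ and $r_B(x)$ are attained in $|t|\le9|x|$. Thus $|r_{\hat B}(x)^2-r_B(x)^2|\le O_p(\eta)x^2$, and (S.2) completes the proof. $\square$

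### S2 Gaussian quadratic forms

In this section and the next, we condition on covariates in $\mathcal G$. Let $g,g'$ be jointly normal $N(0,I_n)$ vectors with $\operatorname{cov}(g,g')=uI_n$, where $0\le u\le1$. For $l\ne m$, put
$$G=g^\top B_lg,\qquad G'=g'^\top B_mg',\qquad \Gamma=g^\top B_lB_mg',\qquad \omega_l(t,x)=t^{-1}e^{\Lambda_l(t)-tx}.$$

**Lemma S3.** *Let $\bar\rho\to0$ and $1\le t,t'\le c_0\bar\rho^{-1/2}$, where $c_0$ is a small constant.*

*(i) If $x=\Lambda_l'(t)$, then $P(G>x)\asymp\omega_l(t,x)\asymp\bar\Phi(r_l(x))$. Moreover, $P(G>x)/\bar\Phi(r_l(x))\to1$ uniformly in $l$ and on any range $-C\le x\le o(\bar\rho^{-1/2})$.*

*(ii) For $x\in\mathbb R$, $a>0$ and $v\in\mathbb R^n$,*
$$Ee^{t(G-x)-a|G-x|+v^\top g}\le C(t/a)\,\omega_l(t,x)\,e^{\|v\|_2^2}.$$

*(iii) With $\chi_t(y)=e^{ty-t|y|}$, for all $x,x'$,*
$$E\big\{(1+|\Gamma|/\bar\rho)\chi_t(G-x)\chi_{t'}(G'-x')\big\}\le C\omega_l(t,x)\omega_m(t',x').$$

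*Proof.* Let $z$ be a normal vector with arbitrary mean and covariance $\Omega$, where $I/2\preceq\Omega\preceq2I$. Let $H$ be symmetric, with $\|H\|_F\ge c|\zeta|$ and $\|H\|\le C\sqrt h|\zeta|$. If $\lambda_j$ are the eigenvalues of $\Omega^{1/2}H\Omega^{1/2}$, then
$$|Ee^{\mathrm iz^\top Hz}|\le\prod_j(1+4\lambda_j^2)^{-1/4}\le(1+c|\zeta|^2)^{-2}.\tag{S.7}$$
The last step uses $\max\lambda_j^2\le\sum\lambda_j^2/8$ and the concavity of $\log(1+y)$. The bound is integrable over $\zeta\in\mathbb R$ and over $\zeta\in\mathbb R^2$.

For (ii), tilt the law of $g$ by $e^{tG+v^\top g}$. The normalizing constant is at most $e^{\Lambda_l(t)+\|v\|_2^2}$. The tilted law is normal with covariance $(I-2tB_l)^{-1}$, so $G$ has a bounded density under it by (S.7). The tilted mean of $e^{-a|G-x|}$ is therefore at most $C/a$.

For (i), take $v=0$. Under the tilt, $G-x$ is a weighted sum of independent centered $\chi_1^2$ variables. Its weights are $O(\sqrt h)$ and its variance is $\Lambda_l''(t)$. By Lyapunov's theorem, (S.7) and Fourier inversion, its density $f_t$ differs uniformly by $o(1)$ from the $N(0,\Lambda_l''(t))$ density. With $r=r_l(x)$ and $\phi=\Phi'$,
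$$P(G>x)=e^{-r^2/2}\int_0^\infty e^{-ty}f_t(y)\,dy,\qquad \bar\Phi(r)=e^{-r^2/2}\int_0^\infty e^{-ry}\phi(y)\,dy.$$
Both integrals are of order $1/t$. If $t\sqrt h\to0$, then $r/t\to1$ and $\Lambda_l''(t)\to1$, so their ratio tends to one. For bounded $x$, use the central limit theorem and (S.2).

For (iii), write $g=(I,0)z$ and $g'=(uI,\sqrt{1-u^2}\,I)z$ with $z\sim N(0,I_{2n})$. Then $tG$, $t'G'$ and $\Gamma/(C_1\bar\rho)$ are quadratic forms in $z$. Their symmetric matrices $H_1,H_2,H_3$ have nonnegative entries. For small $c_0$ and large $C_1$, Lemma S1 shows that all three have row sums at most $1/16$. It also shows that $H_1H_2$ and $H_3$ have entries at most $C/n$. Expand
$$\log Ee^{z^\top(H_1+H_2\pm H_3)z}=\sum_{j\ge1}\frac{2^{j-1}}j\operatorname{tr}(H_1+H_2\pm H_3)^j.$$
The pure powers of $H_1$ and of $H_2$ sum to $\Lambda_l(t)+\Lambda_m(t')$. Every other product of length $j$ begins, after a cyclic shift, with $H_1H_2$ or $H_3$. Its trace is thus at most $C16^{2-j}$ in absolute value. There are at most $3^j$ such products, so their total contribution is bounded.

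Tilt by either of these two exponentials. Since $\operatorname{tr}(B_lB_m)=O(\bar\rho)\to0$, (S.7) applies to the matrix of $\zeta_1G+\zeta_2G'$. Hence $(G,G')$ has a bounded joint density, and the tilted mean of $e^{-t|G-x|-t'|G'-x'|}$ is at most $C/(tt')$. Finally, $1+|\Gamma|/\bar\rho\le C\cosh\{\Gamma/(C_1\bar\rho)\}$. $\square$

### S3 The joint law of the quadratic forms

The maximum over $l$ of the bound (S.5) need not be $o_p(L^{-1/2})$. Part (a) below controls the estimation error only where it can change a decision, which is what gives the sharp sparsity condition.

**Lemma S4.** *Assume (A2)–(A4) and $\rho L\to0$, and fix $M\ge1$. Let $I\subset\{1,\dots,d\}$, $x_l\in[-M,M\sqrt L]$ and $w_l=\bar\Phi(r_l(x_l))$, with $\sum_{l\in I}w_l\le M$. Let $Z_l$ be as in (S.4), and let $\epsilon_n\to0$. Uniformly over $I$, the $x_l$, the $Z_l$ and $\mathcal G$:*

*(a) $\sum_{l\in I}P\{|Q_l-x_l|\le\epsilon_nL^{-1/2}(1+Z_l)\}\to0$;*

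*(b) $P(Q_l\le x_l\text{ for all }l\in I)-\prod_{l\in I}(1-w_l)\to0$.*

*Proof.* Sums and products over $l$ run over $I$. Put $t_l=1$ if $x_l\le\Lambda_l'(1)$, and otherwise let $\Lambda_l'(t_l)=x_l$. Then $1\le t_l\le2M\sqrt L$ and $\omega_l(t_l,x_l)\le Cw_l$. Fix $b\ge4M$ and put $\kappa=b\sqrt L$. Constants may depend on $M$ but not on $b$.

*Step 1: replacement.* Let $\xi$ have independent coordinates, with $\xi_i$ equal to $\varepsilon_i$ with probability $u$ and to $\sigma_ig_i$ otherwise. Write $\xi^{i,y}$ for $\xi$ with its $i$th coordinate set to $y$. The derivative of $Ef(\xi)$ in $u$ is the sum over $i$ of the effects of switching coordinate $i$. The two laws have the same first two moments, so Taylor's theorem gives
$$\Big|\frac d{du}Ef(\xi)\Big|\le\sum_iE\Big\{\bar\xi_i^3\sup_{|y|\le\bar\xi_i}|\partial_i^3f(\xi^{i,y})|\Big\},\tag{S.8}$$
where $\bar\xi_i$ is an independent copy of $|\varepsilon_i|+\sigma_i|g_i|$.

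Let $S_{li}=\partial_iQ_l(\xi)=2(A_l\xi)_i$, which does not depend on $\xi_i$. Define
$$\mathcal E_i=\Big\{\max_l|S_{li}|\le C\sqrt{L_n/n}\Big\},\qquad \mathcal E=\bigcap_i\mathcal E_i\cap\Big\{\max_l\sum_iS_{li}^2\le C(1+hL_n)\Big\}.$$
Sub-Gaussian tails and the Hanson–Wright inequality give $P(\mathcal E^c)\le(nd)^{-9}$ for large $C$. On $\mathcal E_i$ we have $\kappa|S_{li}|\le1$. On $\mathcal E$,
$$\max_l\kappa^3\sum_i|S_{li}|^3\le\vartheta_n:=C\kappa^3\sqrt{L_n/n}\,(1+hL_n).$$
Here $\vartheta_n\to0$. Indeed, $hL\le1$ and (A4) give $L^3L_n/n\to0$ and $h^2L^3L_n\log^2n/n\le LL_n\log^2n/n\to0$.

Let $\|v\|_\infty\le1$. Suppose that positive functions $\pi_l$, indexed by a subset of $I$, satisfy
$$|\partial_i^3f|\le C\sum_l\pi_l(\kappa^3|S_{li}|^3+|v_i|^3),\qquad \sum_l\pi_l\le e^{v^\top\xi},\qquad |\partial_i\log\pi_l|\le2\ \text{ on }\mathcal E_i.\tag{S.9}$$
On $\mathcal E_i$,
$$\pi_l(\xi^{i,y})\le e^{2|y|}\pi_l(\xi^{i,0})\le Ce^{2|y|}E\{\pi_l(\xi)\mid\xi_j,\ j\ne i\}.$$
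Insert this bound in (S.8) and sum over $i$. The contributions of $\mathcal E_i^c$ and $\mathcal E^c$ are controlled by Hölder's inequality, since $\kappa S_{li}$ has bounded moments and $Ee^{3v^\top\xi}\le e^{C\|v\|_2^2}$. This gives
$$\Big|\frac d{du}Ef(\xi)\Big|\le C(\vartheta_n+\|v\|_2^2)\,E\sum_l\pi_l(\xi)+\frac{Ce^{C\|v\|_2^2}}{nd}.\tag{S.10}$$

*Step 2: proof of (a).* Take $f(\xi)=\operatorname{sech}\{\kappa(Q_l(\xi)-x_l)\}e^{v^\top\xi}$. Then (S.9) holds with the single function $\pi_l=f$. Since $\operatorname{sech}(\kappa y)\le2e^{t_ly-\kappa|y|/2}$, Lemma S3(ii) bounds $Ef$ at $u=0$ by $Cb^{-1}w_le^{C\|v\|_2^2}$. Gronwall's inequality and (S.10) yield
$$Ee^{-\kappa|Q_l-x_l|+v^\top\varepsilon}\le Ce^{C_2\|v\|_2^2}\Big(\frac{w_l}b+\frac1{nd}\Big).\tag{S.11}$$
Once $b\epsilon_n\le1$, the $l$th probability in (a) is at most $Ee^{1+Z_l-\kappa|Q_l-x_l|}$. As $\log p\ge1$,
$$e^{Z_l}\le e^{C_2+1}\big(1+p^{Z_l-C_2-1}\big),\qquad p^{Z_l}\le\sum_{m,\pm}e^{\pm\sqrt{\log p}\,v_{lm}^\top\varepsilon}.$$
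Apply (S.11) with $v=0$ and with $v=\pm\sqrt{\log p}\,v_{lm}$. The sum in (a) is then at most $C(1/b+1/n)$. Since $b$ is arbitrary, (a) follows.

*Step 3: passage to Gaussian errors.* For $y\in\mathbb R^I$, let
$$\varphi_l=\frac1{1+e^{-\kappa(y_l-x_l)}},\qquad F(y)=\prod_l(1-\varphi_l),\qquad V=\sum_l\varphi_l,$$
and take $f(\xi)=F((Q_l(\xi))_l)$. For $j=1,2,3$ we have $|\partial_i^j\log f|\le\kappa^j\sum_l\varphi_l|S_{li}|^j$. Hölder's inequality and $F\le e^{-V}$ give
$$|\partial_i^3f|\le\kappa^3e^{-V}(V^2+3V+1)\sum_l\varphi_l|S_{li}|^3.$$
Thus (S.9) holds with $v=0$ and $\pi_l=\varphi_l/(1+V)$. By (S.10), $Ef(\varepsilon)-Ef(Dg)\to0$.

*Step 4: passage to independence.* Let $g_l^u=\sqrt u\,g+\sqrt{1-u}\,\tilde g_l$, where the $\tilde g_l$ are independent copies of $g$. Evaluate $F$ at $y_l=(g_l^u)^\top B_lg_l^u$. Gaussian integration by parts gives
$$\frac d{du}EF=2\kappa^2\sum_{l\ne m}E\big\{F\varphi_l\varphi_m\,(g_l^u)^\top B_lB_mg_m^u\big\}.$$
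Since $\varphi_l\le\chi_{t_l}(y_l-x_l)$, Lemma S3(iii) bounds this in absolute value by $C\kappa^2\bar\rho(\sum w_l)^2\to0$. At $u=0$ the coordinates $y_l$ are independent.

Finally,
$$|F(y)-1\{y\le x\}|\le\sum_le^{-\kappa|y_l-x_l|}.$$
By (S.11), the mean of the right side is at most $C/b+o(1)$, for the actual errors and for Gaussian errors. With Lemma S3(i), the difference in (b) is therefore at most $C/b+o(1)$ in absolute value. Let $b\to\infty$. $\square$

### S4 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** First let $y\in(-\infty,\infty]^d$ have its finite coordinates in $[-M,M\sqrt L]$, with $\sum\bar\Phi(y_l)\le M$. Let $I$ index the finite coordinates.

For part (1), put $x_l=r_l^{-1}(y_l)$. By (S.2), Lemma S2 and (3.1), there is a sequence $\epsilon_n\to0$ with the following property. With probability tending to one, for every $l\in I$, the events $\{\hat W_l\le y_l\}$ and $\{Q_l\le x_l\}$ agree unless
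$$|Q_l-x_l|\le\epsilon_nL^{-1/2}(1+Z_l).$$
Lemma S4, with $2M$ in place of $M$, gives the claim uniformly over these $y$.

For part (2), use the same argument with $x_l=y_l$. By (S.2), $r_l(y_l)-y_l=O(L\sqrt h)=o(L^{-1/2})$. Hence $w_l/\bar\Phi(y_l)\to1$ uniformly.

Now let $y$ be arbitrary and fix $\epsilon\in(0,1)$. If $\prod\Phi(y_l)<\epsilon$, raise the coordinates until the product equals $\epsilon$. By monotonicity, it suffices, up to an error $\epsilon$, to treat $\prod\Phi(y_l)\ge\epsilon$. In that case $y_l\ge\Phi^{-1}(\epsilon)$ and $\sum\bar\Phi(y_l)\le\log(1/\epsilon)$.

Replace the coordinates exceeding $M\sqrt L$ first by $M\sqrt L$ and then by $\infty$. For large $M$, this places $y$ between two vectors of the kind already treated. Their normal probabilities differ by at most $d\bar\Phi(M\sqrt L)\le e^{1-M^2/2}$. Let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$. Corollary 3.1 is the case of fixed $d$. $\square$

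**Proof of Theorem 3.2.** The hypotheses imply (A4), $d\bar\rho\to0$ and $d^3=o(n)$. By a subsequence argument and Corollary 3.1, we may assume $d\to\infty$.

Let $\psi=-2\log\bar\Phi$. This function is increasing and convex, with $\psi'(y)\le C(1+|y|)$, and its derivatives have polynomial growth. Put
$$\mathcal S(\xi)=\frac1{2\sqrt d}\sum_l\{\psi(Q_l(\xi))-2\}.$$
Lemma S2 gives $|\hat T_l-Q_l|\le O_p(k\sqrt h+\eta)(1+|Q_l|+Z_l)$. The last factor has bounded second moments on $\mathcal G$, so
$$\frac{\hat T_{\rm Fisher}-2d}{2\sqrt d}-\mathcal S(\varepsilon)=O_p\{\sqrt d(k\sqrt h+\eta)\}=o_p(1).\tag{S.12}$$

Condition on covariates in $\mathcal G$, and let $f=e^{\mathrm i\zeta\mathcal S}$ for fixed $\zeta$. Hölder's inequality gives $|\partial_i^3f|\le C\sqrt d\sum_l(1+|Q_l|)^C|S_{li}|^3$. All moments of $Q_l(\xi)$ and $\sqrt nS_{li}$ are bounded. Thus (S.8) gives $Ef(\varepsilon)-Ef(Dg)=O(d^{3/2}/\sqrt n)$.

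In the interpolation of Step 4, each pair $l\ne m$ contributes $O(\bar\rho/d)$, because Lemma S1 gives $E\Gamma^2\le C\bar\rho^2$. Making the Gaussian forms independent therefore changes $Ef$ by $O(d\bar\rho)$.

Each form is $G=\sum\lambda_j(g_j^2-1)$ with $2\sum\lambda_j^2=1$ and $\sum|\lambda_j|^3\le C\sqrt h$. Replace its summands one at a time by normal variables of equal variance. Since $\psi$ of a standard normal variable is $\chi^2_2$, this gives $E\psi(G)=2+O(\sqrt h)$ and $\operatorname{var}\psi(G)=4+O(\sqrt h)$. As $dh\to0$, Lyapunov's theorem gives the limit $N(0,1)$. This is also the limit of $(\chi^2_{2d}-2d)/(2\sqrt d)$. $\square$

### S5 Proof of Theorem 3.3

If $d\to\infty$, then $z_n\sim\sqrt{2L}$, and for fixed $a>0$,
$$\Phi(z_n-a/\sqrt L)^d\to(1-\tau)^{\exp(\sqrt2a)}.\tag{S.13}$$
For fixed $d$, the left side is also strictly below $1-\tau$.

*Part (1).* Here $d\to\infty$. By (S.3) and (S.6), with probability tending to one, $\hat T_l\le z_n$ implies $\hat W_l\le z_n-c\sqrt{\gamma/L}$ for every $l$. Apply Theorem 3.1(1) and (S.13).

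For parts (2) and (3), fix $z>0$ and put $\varepsilon^\pm=\varepsilon\pm zn^{-1/2}\mathbf 1$. The likelihood ratio of $\varepsilon^\pm$ with respect to $\varepsilon$ has second moment $e^{z^2}$. On $\mathcal G$, Lemma S1 gives
$$\tfrac12\{Q_l(\varepsilon^+)+Q_l(\varepsilon^-)\}\ge Q_l+cz^2\sqrt h.\tag{S.14}$$

*Part (2).* By (A4), $\bar\rho\asymp h$ and $\eta=o(h)$. Take disjoint sets $I,I'$ of $d_0=\lfloor e^{c_1/h}\rfloor$ projections each. Define $y_0$ by $d_0\bar\Phi(y_0)=1$, and put $x_l=r_l^{-1}(y_0)$. For small $c_1$ such sets exist, and Lemma S3 applies at and near $x_l\asymp h^{-1/2}$.

On $\mathcal G$, the number of $l\in I$ with $Q_l>x_l$ has conditional mean of order one, by Lemma S3(i). Its conditional second moment is bounded, by Lemma S3(iii) with $u=1$. Hence
$$P(Q_l>x_l\text{ for some }l\in I)\ge c_2>0.$$

Let $y=y_0+M\sqrt h$. The error $|r_{\hat B_l}-r_l|$ in (S.6) is $o_p(\sqrt h)$. For a large constant $M$, it follows that
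$$P\Big(\max_{l\in I}\hat W_l>y\Big)\le Cd_0\bar\Phi(y-\sqrt h)+o(1)\le c_2/4.$$

Now choose $z$ large. By contiguity, (S.6) also holds with $\varepsilon^\pm$ as the residual vector. By (S.14) and (S.2), with probability at least $c_2-o(1)$, one of the two shifted vectors gives $\max_{l\in I}\hat W_l>y$.

Put $\Pi(\varepsilon)=P(\max_{l\in I}\hat W_l\le y\mid\varepsilon)$. We have shown that $E\Pi(\varepsilon)-E\Pi(\varepsilon^\pm)\ge c_2/4-o(1)$ for one of the signs. The Cauchy–Schwarz inequality gives
$$\liminf\operatorname{var}\Pi(\varepsilon)\ge e^{-z^2}c_2^2/16.$$
Given $\varepsilon$, the $\hat W_l$ are i.i.d. Thus $\operatorname{var}\Pi(\varepsilon)$ is the covariance of the events $\{\max_I\hat W_l\le y\}$ and $\{\max_{I'}\hat W_l\le y\}$. If a product distribution function were uniformly within $\epsilon$ of the joint one, this covariance would be at most $3\epsilon$. This proves the claim.

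*Part (3).* Here $d\to\infty$, and (S.12) holds with $k=0$. If (3.2) held, then $\mathcal S(\varepsilon)\to N(0,1)$.

With probability at least $7/8-o(1)$ we have $d^{-1}\sum Q_l^2\le8$. At least half of the $Q_l$ are then at least $-4$. By (S.14), convexity and $\liminf hd>0$, this implies
$$\max_\pm\mathcal S(\varepsilon^\pm)\ge\mathcal S(\varepsilon)+c_3z^2,$$
with $c_3>0$ free of $z$. Since $P\{\mathcal S(\varepsilon)>0\}\to1/2$, the Cauchy–Schwarz inequality gives
$$\tfrac38\le\limsup\sum_\pm P\{\mathcal S(\varepsilon^\pm)>c_3z^2\}\le2e^{z^2/2}\bar\Phi(c_3z^2)^{1/2}.$$
This is false for large $z$.

*Part (4).* We identify the Lasso by the primal–dual construction of Wainwright (2009). Let $J$ be the support of $\beta_0$ and $\lambda=2\sqrt{\log p/n}$. Note that $k^2=o(n)$. Consider $\beta_0+\Delta$, where $\Delta$ vanishes off $J$ and
$$\Delta_J=(\mathbf X_J^\top\mathbf X_J/n)^{-1}(\mathbf X_J^\top\varepsilon/n-\lambda\mathbf 1).$$
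Both $\|\mathbf X_J^\top\mathbf X_J/n-I\|$ and $\|\mathbf X_J^\top\varepsilon/n\|_2$ are $O_p(\sqrt{s/n})$. Hence
$$\Delta=-a\beta_0+\Delta',\qquad a=2\sqrt{k/n},\qquad \|\Delta'\|_2=O_p(\sqrt{s/n}),\qquad \|\Delta'\|_1=O_p(s/\sqrt n).$$
In particular $\|\Delta\|_\infty=o_p(s^{-1/2})$, so the signs on $J$ are positive. The residual vector $e$ is independent of the columns outside $J$, and $\|e\|_2^2/n\to1$ in probability. A normal tail bound gives $\|\mathbf X_{J^c}^\top e/n\|_\infty<\lambda$ with probability tending to one. Thus $\beta_0+\Delta$ is the unique Lasso solution, and (A1) holds.

Put $U_0=\mathbf X\beta_0$ and $U_l=\mathbf X\alpha_l$. We claim that, with probability tending to one,
$$\min_lU_0^\top A_lU_0\ge cn\sqrt h.\tag{S.15}$$
Write $U_0=b_lU_l+(1-b_l^2)^{1/2}U_l'$, where $b_l=\alpha_l^\top\beta_0$ and $U_l'\sim N(0,I_n)$ is independent of $U_l$.

For every $l$, at least $cn$ coordinates of $U_l$ lie in $[1,2]$. Grouping them into cells of length $c_Kh$ gives at least $cn^2h$ pairs with $K_{l,ij}\ge c$ and $U_{li}U_{lj}\ge1$. Every pair with $K_{l,ij}>0$ has $U_{li}U_{lj}\ge-h^2$. Hence $U_l^\top A_lU_l\ge cn\sqrt h$.

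Given $U_l$, the matrix $A_l$ is fixed. Normal tails and the Hanson–Wright inequality bound the terms involving $U_l'$ by $O_p(\sqrt{nhL_n})=o_p(n\sqrt h)$, uniformly in $l$. This proves (S.15).

Now $e=\varepsilon+aU_0-\mathbf X\Delta'$, and $\|\mathbf X\Delta'\|_2^2=O_p(s)=o_p(k)$. Form $Z_l$ as in Lemma S2, with $U_0$ as an extra column. Since $s\to\infty$, we have $a+\|\Delta'\|_1=o_p(s\sqrt{\log p/n})$. Expanding the quadratic form gives, uniformly in $l$,
$$e^\top A_le\ge Q_l+ck\sqrt h-o_p(k\sqrt h)(1+Z_l),\qquad k\sqrt h\asymp L^{-1/2}.$$
By (S.3) and (S.6), acceptance by either test implies $e^\top A_le\le r_l^{-1}(z_n)+o_p(L^{-1/2})$ for all $l$. It therefore implies
$$Q_l\le r_l^{-1}(z_n-c/\sqrt L)+o_p(L^{-1/2})(1+Z_l)\quad\text{for all }l.$$
By Lemma S4, this has probability at most $\Phi(z_n-c/\sqrt L)^d+o(1)$. Passing to subsequences along which $d$ is constant or diverges, (S.13) completes the proof. $\square$

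### S6 Proofs of Theorem 3.4 and Corollary 4.1

**Proof of Theorem 3.4.** Fix the index $l$ in the statement. Put $\mathbf R=(R(X_i))_i$, $e^0=e-a_n\mathbf R$ and $\ell_n=n\sqrt h\,a_n^2$. Lemma S2 uses only (A1) about $\hat\beta$, so it applies to $e^0$. Hence
$$e^{0\top}A_le^0=O_p(1),\qquad a_n\mathbf R^\top A_le^0=O_p(a_n\sqrt{nhk})=o_p(\sqrt{\ell_n}).$$
The sum $\sum R(X_i)R(X_j)K_{l,ij}$ has mean at least $cn^2h$ and variance $O(n^3h)=o(n^4h^2)$. Thus $e^\top A_le\ge c\ell_n$ with probability tending to one.

Let $\hat B_l^0$ be formed from $e^0$. Since $\sum_jA_{l,ij}^2\le C/n$ and $\|e^0-\varepsilon\|_\infty=o_p(1)$, the fourth moment bounds give $\|\hat B_l-\hat B_l^0\|_F=O_p(a_n)$. So $\|\hat B_l\|_F=O_p(1)$ and $\|\hat B_l\|=O_p(\sqrt h+a_n)$. In particular, $\hat T_l/\sqrt L\to\infty$ in probability.

Next let $t=\min\{\sqrt L,\,1/(a_n\log n)\}$. Then $t\|\hat B_l\|=o_p(1)$, so $\Lambda_{\hat B_l}(t)=O_p(L)$ and
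$$\hat W_l^2/2\ge ct\ell_n-O_p(L).$$
If $t=\sqrt L$, then $t\ell_n/L\to\infty$ by assumption. Otherwise $t\ell_n/L\ge n\sqrt h/(L^{3/2}\log^2n)\to\infty$ by (A4). Hence $\hat W_l/\sqrt L\to\infty$ in probability. Since $z_n=O(\sqrt L)$, both tests reject with probability tending to one. $\square$

**Proof of Corollary 4.1.** A volume bound on each support gives $d\le(3p\log p)^q$, so $L_n\le Cq\log p$. The sine of the angle between two projections is at least $1/(2\log p)$, so $\rho\le Ch\log p$. Thus (A4) and (3.1) hold, and Theorem 3.1 proves (1).

For (2), uniqueness of Fourier transforms gives a unit vector $\alpha$, supported on the relevant coordinates, such that $|E\{R(X)e^{\mathrm i\zeta\alpha^\top X}\}|\ge c$ for $\zeta$ in a fixed bounded interval. By maximality, some $\pm\alpha_l$ lies within $1/\log p$ of $\alpha$. By (A2), the same bound then holds for $\alpha_l$ with $c/2$. The Fourier transform $\hat K$ of the triangular kernel is nonnegative and integrable, with $\hat K(0)=1$. Therefore
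$$\frac1hE\{R(X_1)R(X_2)K_{l,12}\}=\frac1{2\pi}\int\big|E\{R(X)e^{\mathrm i\zeta\alpha_l^\top X}\}\big|^2\hat K(h\zeta)\,d\zeta\ge c,$$
and Theorem 3.4 applies. $\square$
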